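# The Space-Time Cost of Relaxation: Optimal Dynamics for Networks with Latent Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mjolsness and Miranker proposed that relaxation dynamics be judged by space-time volume, and that a neuron resting at its default value should occupy no hardware. We determine the least such volume for strongly convex objectives of condition number $\kappa$ that are accessed through values and gradients, each evaluation being charged its number of nonzero neurons. Let $n(r)$ bound the number of neurons needed to represent the minimizer within distance $r$, and let $\delta^2$ be the required relative error in the objective. The cost is governed by an explicit quantity $V(\delta)$, formed from two dyadic sums over $n$.

One deterministic dynamics, which is told neither $n$ nor $\delta$, has cost $O(V(\delta/16)+\kappa\log(2/\delta))$ in networks of any size. Conversely, every randomized dynamics has worst-case cost $\Omega(V(2^{10}\delta))$, provided that $\kappa$ and $1/\delta$ exceed absolute constants and $n$ is everywhere at least $\kappa^{3/2}$ times logarithmic factors. In this regime the optimal cost for a minimizer with $n$ nonzero neurons is $\Theta(n\kappa^{3/2}+n\sqrt\kappa\log(1/\delta))$.

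## 1 INTRODUCTION

A relaxation network computes by minimizing an objective function $E$, and many different dynamics lead to the same minimum. Mjolsness and Miranker [MMa] proposed to choose among them by *meta-optimization*, taking the product of space and time as the basic measure of cost. Their optimality theorem concerns time alone. It shows that, for unimodal objectives, Hopfield/Grossberg dynamics has a nearly optimal worst-case time constant within a restricted family of circuits.

Space enters in the sequel [MMb], where only a *focus of attention* is updated. Section 4.4 of that paper goes furthest. Neurons at their default values are *latent* and are not even stored, and the focus expands and contracts as activation spreads through an arbitrarily large network. It is assumed there that a focus a constant times larger than the solution will do, and no bound on the cost is given.

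Here we put the two proposals together. *What is the least space-time volume in which a network with latent neurons can be relaxed, and what dynamics attains it?* We answer this for strongly convex objectives and large solutions. The competing dynamics are all procedures that learn about the objective from its values and gradients.

### 1.1 Cost and Compressibility

The cost $\int N(t)\,dt$ of [MMa, equation (16)], with $N(t)$ the number of non-default neurons, becomes in discrete time

$$C=\sum_t \max(1,\|v(t)\|_0). \tag{1}$$

Default values are taken to be zero, and $\|v\|_0$ counts nonzero components.

Solutions need not be exactly sparse. We describe them by a nonincreasing *profile* $n:(0,\infty)\to[0,\infty)$, requiring that the minimizer lie within distance $r$ of a vector with at most $n(r)$ nonzero components. Normalize the strong convexity constant to one and the initial error to at most one, and ask for final error $\delta^2$. With $\ell=\lfloor\log_2\sqrt\kappa\rfloor$, define

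$$D(\delta)=\sum_{i=0}^{\ell}2^{-i}\sqrt{n(2^{-i}\delta)},\qquad S(\delta)=\sum_{j\ge0:\;2^j\delta\le1}n(2^j\delta), \tag{2}$$

$$V(\delta)=\kappa^{3/2}D(\delta)^2+\kappa^{1/2}S(\delta). \tag{3}$$

Under the size conditions of Theorem 2, $V$ is the optimal cost, up to absolute constant factors in the cost and in $\delta$.

The second term of (3) is a cost of *refinement*. Each bit of accuracy takes about $\sqrt\kappa$ steps on the neurons that matter at that accuracy. The first term is a cost of *search* for those neurons, and it is paid only once. The sum $D$ has the form of Dudley's entropy integral [Dud67], taken over the scales between $\delta/\sqrt\kappa$ and $\delta$.

### 1.2 Outline

Section 2 formulates the meta-optimization problem and relates it to earlier work. Section 3 constructs a two-phase dynamics whose focus chooses its own size, and bounds its cost for every profile (Theorem 1). Section 4 constructs objectives that can be descended only one step at a time, each step requiring a large focus. These give the matching lower bound (Theorem 2), with explicit forms for sparse and power-law solutions. Limitations are discussed in section 4.4, and section 5 concludes.

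## 2 THE META-OPTIMIZATION PROBLEM

### 2.1 Objective Functions

We consider objectives on $\mathbb R^N$, for any finite $N$, of the form

$$E(v)=f(v)+\psi(v),\qquad \psi(v)=\sum_i\phi_i(v_i). \tag{4}$$

Here $f$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient. Each potential $\phi_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, convex and positively homogeneous, with $\phi_i(0)=0$. Examples are $\phi_i=0$, a threshold $\lambda|v_i|$, and the constraint $v_i\ge0$. So (4) includes strongly convex threshold-linear networks and $\ell_1$-regularized problems.

Write $v^*$ for the minimizer and $E^*=E(v^*)$. Unmarked norms are Euclidean, and $v_U$ is $v$ with its components outside $U$ set to zero. Let $k(r)$ be the least value of $\|u\|_0$ subject to $\|u-v^*\|\le r$. The class $\mathcal E(\kappa,n)$ consists of the objectives (4) with

$$E(0)-E^*\le1\qquad\text{and}\qquad k(r)\le n(r)\ \text{ for all } r>0. \tag{5}$$

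Call $z$ a *reduction* of $v$ if $z_i=\theta_iv_i$ with every $\theta_i\in[0,1]$. By homogeneity, $\partial\phi_i(a)=\{s\in\partial\phi_i(0):sa=\phi_i(a)\}$. Hence

$$\partial\psi(v)\subseteq\partial\psi(z)\quad\text{for every reduction } z \text{ of } v. \tag{6}$$

In particular $-\nabla f(v^*)\in\partial\psi(u)$ for every reduction $u$ of $v^*$. The smoothness of $f$ then gives, for such $u$,

$$E(u)-E^*\le\tfrac\kappa2\|u-v^*\|^2. \tag{7}$$

### 2.2 Dynamics and Their Cost

A *dynamics* knows $N$, $\kappa$ and $\psi$. At each step it *presents* a configuration $v(t)$ and receives $f(v(t))$ and $\nabla f(v(t))$. Between steps it may use randomness and unlimited memory and computation. Its *cost to accuracy $\delta$* is the sum (1), taken up to and including the first presentation with $E-E^*\le\delta^2$.

The meta-optimal cost $C^*(\delta)$ is the least budget within which some dynamics reaches accuracy $\delta$, with probability at least $1/2$, on every objective in $\mathcal E(\kappa,n)$. That dynamics may be designed for the given $n$ and $\delta$.

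Several known methods can be measured in this way when the minimizer has $n$ nonzero components. Iterative hard thresholding uses $O(n\kappa^2)$ components and $O(\kappa)$ steps per bit of accuracy [JTK14]. Better thresholding [LB18] or adaptive regularization [AS22] reduces the number of components to $O(n\kappa)$, for a cost of $O(n\kappa^2)$ per bit. (These results also cover sparse comparison points that are not minimizers, which we do not consider.) For $\ell_1$-regularized least squares under restricted eigenvalue conditions, homotopy methods keep the iterates sparse [XZ12], and can do so at an accelerated rate [LX15]. The latter is the closest precursor of our upper bound. All these analyses charge the enlarged support again for every bit.

For solutions that are not sparse, adaptive wavelet methods [CDD01] alternate expansion with coarsening and attain the rate of best $n$-term approximation, with constants that depend on the conditioning. Equation (3) identifies the best such dependence in our model.

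Related lower bounds concern other resources: the number of steps [NY83], calls to a sparse proximal oracle [Gar26], or, under a complexity hypothesis, the sparsity of the output [LMW26]. A cumulative cost like (1) is used for local PageRank computation, where a major question has been whether the solution size times $\sqrt\kappa$ can be achieved [FY22, MWP23, FM26, Zho26]. The algorithms of [MWP23, Zho26] exploit the sign pattern of the connections. Theorem 2 shows that no such bound follows from convexity and sparsity alone.

## 3 A SELF-SIZING FOCUS OF ATTENTION

### 3.1 Relaxation with Limited Recruitment

We first need an accelerated relaxation that recruits few new neurons per step. Fix a set $W$ of *resident* neurons and an integer $m\ge1$, and put $P(v)=\sum_{i\notin W}|v_i|$.

Define $z=\Theta(w)$ as follows. Resident components are unchanged. Among the others, the $m$ of largest magnitude are *winners* (all of them, if there are fewer than $m$), and the losers are set to zero. Each winner becomes $z_i=\operatorname{sign}(w_i)(|w_i|-\lambda)_+$, where $\lambda\ge0$ is the unique solution of

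$$m\lambda=\sum_{\text{winners}}(|w_i|-\lambda)_+ .$$

Thus $\lambda=P(z)/m$, and $\Theta$ is an $m$-winner competition with feedback inhibition. The benefit of partly shrinking the winners was identified by Liu and Barber [LB18].

We have $\langle w-z,z\rangle=\lambda P(z)$. A winner has $|w_i-z_i|\le\lambda$. A loser is no larger than the weakest winner, whose magnitude is at most $\lambda+P(z)/m=2\lambda$. So for every $u$,

$$\langle w-z,u-z\rangle\le\frac{2P(z)P(u)-P(z)^2}{m}\le\frac{P(u)^2}{m}. \tag{8}$$

We insert $\Theta$ into a standard form [AT06] of Nesterov's method [Nes83]. Let $T=\lceil16\sqrt\kappa\rceil$, $a_t=t/(2\kappa)$ and $A_t=a_1+\dots+a_t=t(t+1)/(4\kappa)$. Starting from a point $x_0=z_0$ supported in $W$, with $\psi(z_0)$ finite, iterate for $t=1,\dots,T$:

$$\begin{aligned}
y_t&=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t,\qquad g_t=\nabla f(y_t),\\
w_t&=\arg\min_w\big\{a_t\langle g_t,w\rangle+a_t\psi(w)+\tfrac12\|w-z_{t-1}\|^2\big\},\\
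z_t&=\Theta(w_t),\qquad x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t .
\end{aligned} \tag{9}$$

Call the result $x_T=\operatorname{Relax}(W,z_0,m)$.

Fix $u$ with $E(u)$ finite, and let $e_t=A_t(E(x_t)-E(u))$. Since $x_t-y_t=(a_t/A_t)(z_t-z_{t-1})$ and $\kappa a_t^2\le A_t$, smoothness and convexity give

$$e_t-e_{t-1}\le a_t\big[\langle g_t,z_t-u\rangle+\psi(z_t)-\psi(u)\big]+\tfrac12\|z_t-z_{t-1}\|^2 .$$

The vector $(z_{t-1}-w_t)/a_t-g_t$ is a subgradient of $\psi$ at $w_t$, and by (6) also at $z_t$. The first term on the right is therefore at most

$$\langle z_{t-1}-w_t,z_t-u\rangle=\tfrac12\|u-z_{t-1}\|^2-\tfrac12\|u-z_t\|^2-\tfrac12\|z_t-z_{t-1}\|^2+\langle w_t-z_t,u-z_t\rangle .$$

Summing over $t$ and using (8), we get $e_T\le\frac12\|u-z_0\|^2+TP(u)^2/m$. Each step recruits at most $m$ neurons. Since $A_T\ge T^2/(4\kappa)\ge64$, we have proved:

**Lemma 1.** *The procedure (9) makes $T$ presentations. All the vectors $x_t,y_t,z_t$ are supported in one set of at most $|W|+mT$ neurons, and for every $u$,*

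$$E(x_T)\le E(u)+\frac{\|u-z_0\|^2}{128}+\frac{4\kappa P(u)^2}{mT}. \tag{10}$$

### 3.2 Expansion and Contraction Phases

The state of our dynamics is a configuration $x$ together with a focus size $b\in\{4T,8T,16T,\dots\}$ such that $\|x\|_0\le b$. Initially $x=0$ and $b=4T$. Each cycle runs two phases from the same $x$ and then compares them.

1. *Expansion.* Compute $x'=\operatorname{Relax}(\operatorname{supp}x,\;x,\;b/T)$.
2. *Contraction.* Let $W$ index the $b/4$ nonzero components of $x$ of largest magnitude, or all of them if there are fewer. Compute $x''=\operatorname{Relax}(W,\;x_W,\;b/(4T))$.
3. *Decision.* Present $x'$ and $x''$. If $E(x'')\le\frac12(E(x)+E(x'))$, replace $(x,b)$ by $(x'',\max(b/2,4T))$. Otherwise replace it by $(x',2b)$.

So the focus shrinks whenever this sacrifices at most half of the gain. A similar test governs the deletion of single variables in [Zha11]. By Lemma 1, $\|x'\|_0\le2b$ and $\|x''\|_0\le b/2$. The condition $\|x\|_0\le b$ therefore persists, and a cycle costs at most $3Tb$.

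#### 3.2.1 Progress in One Cycle

Fix $0<\delta\le1$ for the analysis. For each integer $i$, put $\delta_i=2^i\delta$ and $k_i=k(\delta_i)$. Order the components of $v^*$ by decreasing magnitude, and let $I_i$ index the first $k_i$ of them. Then $\|v^*-v^*_{I_i}\|\le\delta_i$.

Our comparison point is $u^*=v^*_{I_{-\ell-4}}$. It lies within $\delta/(8\sqrt\kappa)$ of $v^*$, so (7) gives $E(u^*)-E^*\le\delta^2/128$. For $j\ge0$ define

$$\omega_j=\max\{\|u^*_U\|_1:\|u^*_U\|\le8\delta_j\},\qquad b_j=64\kappa\,\omega_j^2/\delta_j^2 , \tag{11}$$

where $U$ ranges over sets of neurons. Thus $\omega_j$ measures how much of the solution can still be latent at scale $\delta_j$.

A cycle belongs to *stage* $j\ge0$ if its initial error $\Gamma=E(x)-E^*$ satisfies $\delta_j^2<\Gamma\le4\delta_j^2$. Consider such a cycle. Strong convexity gives $\|x-v^*\|\le\sqrt{2\Gamma}$.

In the expansion phase, $\|u^*-x\|\le4\sqrt\Gamma\le8\delta_j$. Since $x$ vanishes outside the resident set, $P(u^*)\le\omega_j$. Put $\theta=\min(1,b/b_j)$, with $\theta=1$ if $b_j=0$, and apply (10) to $u=x+\theta(u^*-x)$:

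$$E(x')-E^*\le(1-\theta)\Gamma+\frac{\theta\Gamma}{128}+\frac{\theta^2\Gamma}{8}+\frac{\theta^2b_j\Gamma}{16b}\le(1-\theta/2)\Gamma .$$

Whichever decision is taken, the new error satisfies

$$\Gamma_{\rm new}\le(1-\theta/4)\Gamma. \tag{12}$$

Next suppose that $b\ge\max(b_j,4k_j)$. In the contraction phase $x_W$ is a best approximation to $x$ with $b/4$ components. Hence $\|x-x_W\|\le\|x-v^*_{I_j}\|\le\sqrt{2\Gamma}+\delta_j$, and

$$\|u^*-x_W\|\le\delta/8+2\sqrt{2\Gamma}+\delta_j\le4\sqrt\Gamma .$$

Again $P(u^*)\le\omega_j$, and (10) with $u=u^*$ gives

$$E(x'')-E^*\le\frac\Gamma{128}+\frac\Gamma8+\frac{b_j\Gamma}{4b}<\frac\Gamma2 . \tag{13}$$

Since $E(x')\ge E^*$, the contraction is accepted.

#### 3.2.2 Summation of the Costs

Let $\bar b_j=\max(b_j,4k_j,4T)$, and call a cycle of stage $j$ *small* if $b\le\bar b_j$. By (12), the values of $\theta$ in one stage sum to less than $4\ln4+1<7$. A small cycle has $b/\bar b_j\le\theta$. So the focus sizes of the small cycles in stage $j$ sum to at most $7\bar b_j$.

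By (13), every other cycle halves $b$. The first cycle is small, and the run of non-small cycles following a small cycle of size $b$ has sizes summing to at most $4b$. The cost to accuracy $\delta$ is therefore at most

$$1+105\,T\sum_{j\ge0:\;\delta_j<1}(b_j+4k_j+4T). \tag{14}$$

The $k_j$ in (14) sum to at most $S(\delta)$. It remains to bound $\sum b_j$ independently of the number of stages.

Let $U\subseteq\operatorname{supp}u^*$ attain the maximum in (11). Deleting the components in $U$ from $v^*_{I_j}$ leaves a vector within $9\delta_j\le\delta_{j+4}$ of $v^*$. Hence $|U\cap I_j|\le k_j-k_{j+4}$. The rest of $U$ lies in the sets $I_i\setminus I_{i+1}$ with $-\ell-4\le i<j$, and on such a set $v^*$ has norm at most $\delta_{i+1}$. By the Cauchy–Schwarz inequality,

$$\frac{\omega_j}{\delta_j}\le8\sqrt{k_j-k_{j+4}}+\sum_{i=-\ell-4}^{j-1}2^{i+1-j}\sqrt{k_i-k_{i+1}} .$$

Now take Euclidean norms over $j\ge0$. The first term contributes at most $16\sqrt{k_0}$, because its squares telescope. The terms with $i\ge0$ form a convolution with a kernel of total mass 2, and contribute at most $2\sqrt{k_0}$. The terms with $i<0$ contribute at most $4\sum_{-\ell-4\le i<0}2^i\sqrt{k_i}$. So

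$$\Big(\sum_{j\ge0}\frac{\omega_j^2}{\delta_j^2}\Big)^{1/2}\le18\sum_{i=0}^{\ell+4}2^{-i}\sqrt{n(2^{-i}\delta)}\le36\,D(\delta/16). \tag{15}$$

Combining (11), (14) and (15) yields the upper bound.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. For every $\kappa\ge1$, every profile $n$, every objective in $\mathcal E(\kappa,n)$ and every $0<\delta\le1$, the dynamics of section 3.2 reaches accuracy $\delta$ at cost at most*

$$c_1\big(V(\delta/16)+\kappa\log(2/\delta)\big).$$

*The dynamics is deterministic and does not depend on $n$ or $\delta$. In particular the bound holds with $n=k$, the profile of the actual minimizer.*

## 4 LOWER BOUNDS FOR ALL DYNAMICS

Separate lower bounds on space and time cannot be multiplied, since a dynamics might need a large focus only briefly. We must arrange that each of many steps requires one. Throughout this section $\psi=0$, $\kappa\ge2^{20}$, and

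$$H=\Big\lfloor\frac{\sqrt\kappa}{100}\Big\rfloor,\qquad \mu=\frac1{\kappa-1}\le\frac1{9999H^2},\qquad \eta=\frac1{65H^{3/2}},\qquad R_t=\Big(1-\frac1H\Big)^{(t-1)/2}. \tag{16}$$

### 4.1 An Auxiliary Problem: The Gated Chain

Smoothed maxima [GN15] and randomly oriented chains [NY83, WS16] are standard means of forcing many steps. We place a *gate* before each link of such a chain. The link is invisible unless the presented configuration is close to a prescribed vector.

#### 4.1.1 Construction

Write configurations as $w=(x,y)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$. The data are a length $\tau\ge1$, a fixed *anchor* $\bar x$, and a random *target* $x^*$. With $\rho=R_\tau/(4H)$, we assume that

$$\begin{gathered}
N_2\ge2\tau+2,\qquad\|\bar x\|\le2/H,\qquad\|x^*-\bar x\|=d\le R_\tau\ \text{ with } d \text{ nonrandom},\\
\Pr[\langle e,x^*-\bar x\rangle\ge\rho]\le\xi\quad\text{for every unit vector } e .
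\end{gathered} \tag{17}$$

Let $u_1,\dots,u_{\tau+1}$ be a uniformly random orthonormal family in the $y$-space, independent of $x^*$. Put

$$y^*=\sum_{l\le\tau}\frac{R_l}{\sqrt H}u_l+R_{\tau+1}u_{\tau+1},\qquad p=(x^*,y^*),\qquad c_t=\Big(\bar x,\ \sum_{l<t}\frac{R_l}{\sqrt H}u_l\Big).$$

Since $R_l^2-R_{l+1}^2=R_l^2/H$, we have $\|y^*\|=1$ and $\|p-c_t\|^2=R_t^2+d^2\le2R_t^2$ for $t\le\tau$. The convex functions $\sigma_t(w)=(\|w-c_t\|^2+R_t^2+d^2)^{1/2}$ satisfy $\sigma_t\ge R_t$ and

$$\sigma_{t+1}^2(w)=\sigma_t^2(w)-\frac{2R_t}{\sqrt H}\langle u_t,w\rangle. \tag{18}$$

Let $\mathcal K_0$ be the ball of radius $\rho$ about $\bar x$, and let $\mathcal K$ be the convex hull of $\mathcal K_0$ and $x^*$. Put $X(w)=56H\operatorname{dist}(x,\mathcal K)$. For $1\le t\le\tau$ define a base, a link and a gate:

$$\begin{aligned}
B_t&=\tfrac12\sigma_t^2+2R_t\sigma_t,\\
L_t&=B_t+7R_t^2-13\sqrt H\,R_t\big(\langle u_t,w\rangle+\eta\sigma_t\big),\\
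G_t&=B_t-7R_t^2+R_t\sqrt{R_t^2+X^2}.
\end{aligned} \tag{19}$$

With $Z(w)=\frac12\|w-p\|^2$, set

$$g=\mu\max(Z,L_1,G_1,\dots,L_\tau,G_\tau),\qquad F(w)=\min_q\big\{g(q)+\tfrac12\|w-q\|^2\big\}. \tag{20}$$

Because $13\sqrt H\eta=1/(5H)<2$, every piece of the maximum is 1-strongly convex. Every piece is also differentiable. So the Moreau envelope $F$ has a 1-Lipschitz gradient and is strongly convex with constant $\mu/(1+\mu)=1/\kappa$. Moreover $\nabla F(w)=w-q$ for the minimizing $q$.

At $p$ we have $\sigma_t\le2R_t$, $B_t\le6R_t^2$, $X=0$ and $\langle u_t,p\rangle=R_t/\sqrt H$. Thus all links and gates are nonpositive there. Since $g\ge\mu Z$, the minimizer of $F$ is exactly $p$, and $F(p)=0$.

At the origin $\sigma_t^2=\|\bar x\|^2+1+d^2\le3$, $B_t\le5$, $X\le112$ and $Z\le3$. Hence $F(0)\le g(0)\le120\mu$.

#### 4.1.2 Surrogate Answers

Attach to any run a *counter* $t$, initially zero. While $t<\tau$, a presentation $(x,y)$ is *close* if

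$$\|x-\bar x\|<R_{t+1}/H, \tag{21}$$

and each close presentation increases the counter by one.

Fix a deterministic dynamics. We first run it on surrogate answers, until the counter reaches $\tau$. A presentation made at counter value $t$ is answered using the envelope (20) of a function $\tilde g$ in place of $g$. This function retains only $L_1,\dots,L_t$ and $G_1,\dots,G_{t+1}$, together with $L_{t+1}$ if the presentation is close. In its gates, $\mathcal K$ is replaced by $\mathcal K_0$.

The surrogate run is independent of $x^*$. Its presentations, up to and including the one that raises the counter to $l$, are determined by $u_1,\dots,u_{l-1}$.

Let $\Pi_l$ project onto the part of the $y$-space orthogonal to $u_1,\dots,u_{l-1}$. Given those vectors, $u_l$ is uniform on the unit sphere of a space of dimension at least $N_2/2$. A uniform unit vector $u$ in dimension $k$ satisfies $\Pr[|\langle u,e\rangle|>\epsilon]\le2e^{-k\epsilon^2/2}$ for each unit $e$ [Bal97]. So, except with probability

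$$Q\big(\xi+2\tau e^{-N_2\eta^2/16}\big), \tag{22}$$

each of the first $Q$ surrogate presentations $w=(x,y)$, made at a counter value $t<\tau$, satisfies both

$$x=\bar x\quad\text{or}\quad\langle x-\bar x,x^*-\bar x\rangle<\rho\|x-\bar x\|, \tag{23}$$

$$|\langle u_l,w\rangle|\le\tfrac\eta2\|\Pi_lw\|\qquad(t<l\le\tau). \tag{24}$$

#### 4.1.3 Agreement with the True Answers

Consider one presentation satisfying (23) and (24), and let $q=(q_x,q_y)$ minimize $\tilde g(q)+\frac12\|w-q\|^2$. We show that $g=\tilde g$ near $q$.

The vector $w-q$ is $\mu$ times a convex combination of the gradients at $q$ of the retained pieces. The gradient of a piece with index $j$ is $\alpha(q-c_j)$, with $0\le\alpha\le3$, plus one further term. For a link this term is $-13\sqrt HR_ju_j$. For a surrogate gate it is $(\gamma(q_x-\bar x),0)$, with $0\le\gamma\le(56H)^2$.

*The target is invisible.* Taking $x$-components, and using $\mu(3+(56H)^2)\le1$, we find

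$$x-\bar x=\lambda(q_x-\bar x)\quad\text{with } 1\le\lambda\le2 . \tag{25}$$

If $q_x=\bar x$, the distances to $\mathcal K$ and $\mathcal K_0$ both vanish near $q_x$. Otherwise take any $x'$ near $q_x$, and let $e$ be the direction of $x'-\bar x$. By (23), $\mathcal K$ lies in the half-space $\langle e,\cdot-\bar x\rangle\le\rho$, so $\operatorname{dist}(x',\mathcal K)=(\|x'-\bar x\|-\rho)_+$. In both cases the true and surrogate gates agree near $q$.

*The undiscovered directions are nearly orthogonal to $q$.* From here on, functions are evaluated at $q$. Let $t<l\le\tau$. The projection $\Pi_l$ annihilates every $c_j$ with $j\le t+1$ and every $u_j$ with $j<l$. Hence

$$(1+\beta)\Pi_lq=\Pi_lw+\theta u_l,\qquad\beta\ge0,\quad0\le\theta\le13\mu\sqrt HR_l\le\eta R_l/4 .$$

Together with (24) and $\|\Pi_lq\|\le\|q-c_l\|\le\sigma_l$, this gives

$$|\langle u_l,q\rangle|\le\tfrac\eta2\|\Pi_lq\|+2\theta\le\eta\sigma_l . \tag{26}$$

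Consequently

$$B_l+7R_l^2-\frac{2R_l\sigma_l}{5H}\le L_l\le B_l+7R_l^2 . \tag{27}$$

*Later pieces are smaller.* Let $t<l<\tau$. By (18) and (26), $\sigma_{l+1}^2\le\sigma_l^2+2R_l\sigma_l/(65H^2)$, and so $\sigma_{l+1}\le(1+1/(65H^2))\sigma_l$. Also $R_{l+1}\le(1-1/(2H))R_l$. Therefore $R_{l+1}\sigma_{l+1}\le(1-1/(4H))R_l\sigma_l$, and

$$B_{l+1}-B_l\le R_l\sigma_l\Big(\frac1{65H^2}-\frac1{2H}\Big)<-\frac{2R_l\sigma_l}{5H}. \tag{28}$$

The function $h(R)=\max\big(7R^2,\;R\sqrt{R^2+X^2}-7R^2\big)$ is nondecreasing for $R>0$. Indeed, where the second entry is the larger we have $\sqrt{R^2+X^2}\ge14R$, so its derivative is nonnegative. Now (27) and (28) give

$$\max(L_{l+1},G_{l+1})\le B_{l+1}+h(R_{l+1})<B_l+h(R_l)-\frac{2R_l\sigma_l}{5H}\le\max(L_l,G_l).$$

Finally, the triangle inequality through $c_\tau$ gives $Z\le\frac12\sigma_\tau^2+\sqrt2R_\tau\sigma_\tau$, which by (27) is less than $L_\tau$. So $Z$ and all pieces of index greater than $t+1$ are strictly below $\max(L_{t+1},G_{t+1})$.

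*The gate hides its link.* If the presentation is not close, (25) gives $\|q_x-\bar x\|\ge R_{t+1}/(2H)$. Since $\rho\le R_{t+1}/(4H)$, we have $X\ge14R_{t+1}$. Then $G_{t+1}>B_{t+1}+7R_{t+1}^2\ge L_{t+1}$.

Thus every omitted piece is strictly inactive at $q$, and $g=\tilde g$ near $q$. By convexity $q$ is also the minimizer in (20), so the true and surrogate answers coincide. By induction on the presentations, so do the two runs. Also $F(w)\ge g(q)\ge\mu L_\tau\ge7\mu R_\tau^2$, by (27). We have established:

**Lemma 2.** *Assume (17). Then $F$ is $(1/\kappa)$-strongly convex, has a 1-Lipschitz gradient, attains its minimum value zero at $(x^*,y^*)$, and satisfies $F(0)\le120\mu$. For any deterministic dynamics the following holds, except with probability (22). Each of its first $Q$ presentations that is made at a counter value below $\tau$ has $F\ge7\mu R_\tau^2$.*

### 4.2 Choice of Anchor and Target

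Let $\delta\le1/16$ and $n_{\min}=\inf_r n(r)$. Assume, for a sufficiently large absolute constant $c_2$, that

$$n_{\min}\ge c_2\big(\kappa^{3/2}\log(2+V(\delta))+\sqrt\kappa\log(1/\delta)\big). \tag{29}$$

We take $N_2=\lfloor n_{\min}/2\rfloor$ and $E(v)=\kappa s^2F(v/s)$, with a scale $s\le1/16$ to be chosen. This objective has the curvature bounds required in (4), and $E(0)-E^*\le121s^2\le1$. The presentations described in Lemma 2 have

$$E-E^*\ge7s^2R_\tau^2 . \tag{30}$$

To respect the profile we build $x^*$ in layers. Given a depth $J$, let $n_i=n(2^{-i}s)$ for $0\le i\le J$. *Mark* level 0, and then mark each level at which $n_i$ is at least twice its value at the previous marked level. Put $m_i=\lfloor n_i/4\rfloor$. If $i$ is the last marked level not exceeding $j$, then

$$n_j\le2n_i\le10m_i . \tag{31}$$

In both constructions below, $x^*$ has one *layer* for each marked level $i$. This layer consists of $m_i$ nonzero components and has norm at most $2^{-i-1}$. Different layers are disjoint, so $\|x^*\|^2\le1/3$.

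Such a minimizer $v^*=s(x^*,y^*)$ satisfies (5). For $r>s$ it suffices to keep the $y$-components. For $2^{-i-1}s<r\le2^{-i}s$ with $i\ge0$, keep also the layers of level at most $i$. This keeps at most $n_{\min}/2+n(2^{-i}s)/2\le n(r)$ components, and the discarded part has norm less than $2^{-i-1}s$.

#### 4.2.1 The Cost of Search

Take $s=\delta$, $J=\ell-10$ and $\tau=H$. Then $R_\tau^2\ge1/e$, so the right side of (30) exceeds $\delta^2$. Define

$$\Lambda=\sum_{i\text{ marked}}2^{-i}\sqrt{m_i},\qquad a=\frac8{\Lambda H^2},\qquad K_i=\Big\lfloor\frac{2^{-i-1}}{a\sqrt{m_i}}\Big\rfloor .$$

The quantity being rounded is at least $4^{-i}H^2/16$, which is at least 1 because $2^J\le H/4$.

For each marked $i$, allocate $m_i$ blocks of $K_i$ neurons. The total $N_1=\sum m_iK_i$ lies between $\Lambda/(4a)$ and $\Lambda/(2a)$, so

$$N_1\ge\Lambda^2H^2/32,\qquad 2/H^2\le N_1a^2\le4/H^2 . \tag{32}$$

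Let every component of $\bar x$ equal $a$. In each block of size $K_i$, independently, let $x^*$ equal $K_ia$ at one uniformly chosen neuron and zero at the others. Thus the dense anchor is the mean of the sparse target.

The layers have the required norms. The number $d^2=\|x^*\|^2-\|\bar x\|^2$ is nonrandom and is at most $1/3<R_\tau^2$. Every component of $x^*$ is at most $1/(2\sqrt{m_0})$. So for a unit vector $e$, the quantity $\langle e,x^*\rangle$ is a sum of independent terms, one per block, whose squared ranges total at most $1/(2m_0)$. Hoeffding's inequality [Hoe63] gives the tail condition in (17) with

$$\xi=e^{-4m_0\rho^2}\le e^{-n_{\min}/(80H^2)}. \tag{33}$$

By (32), a presentation with at most $N_1/2$ nonzero components has $\|x-\bar x\|\ge1/H$, and so is never close. Raising the counter to $\tau$ therefore costs at least $HN_1/2\ge\Lambda^2H^3/64$. By (2) and (31),

$$D(2^{10}\delta)\le3\sum_{i\le J}2^{-i}\sqrt{n_i}\le21\Lambda .$$

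So this cost is at least an absolute constant times $\kappa^{3/2}D(2^{10}\delta)^2$.

#### 4.2.2 The Cost of Refinement

Now choose $J\ge0$ so that $s=2^J\delta$ lies in $(1/32,1/16]$. Let $\tau$ be the last index with $R_\tau>2^{-J-1}$. Again the right side of (30) exceeds $\delta^2$, and $\tau=O(H\log(1/\delta))$.

Take $x^*=\bar x$, so that $d=\xi=0$. Let layer $i$ have $m_i$ equal components and norm $\sqrt2\,2^{-i}/H$. Then $\|\bar x\|\le2/H$.

Because $(1-1/H)^{H/2}\ge1/2$, for each $0\le j\le J$ there are at least $H$ indices $t\le\tau$ with $2^{-j-1}<R_t\le2^{-j}$. The presentation that raises the counter to such a $t$ has $\|x-\bar x\|<2^{-j}/H$. It must therefore be nonzero on more than half of the last layer of level at most $j$. By (31) it costs at least $n_j/20$.

Raising the counter to $\tau$ thus costs at least

$$\frac H{20}\sum_{j=0}^Jn(2^j\delta)\ge\frac{H\,S(\delta)}{100}.$$

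The last inequality holds because $S(\delta)$ has at most four further terms, none larger than $n(\delta)$.

### 4.3 Solution of the Meta-Optimization Problem

In both constructions, (29) ensures that $N_2\ge2\tau+2$. A run of cost at most $V(\delta)$ makes at most $Q=\lfloor V(\delta)\rfloor$ presentations. By (29), (33) and $\tau=O(V(\delta))$, the probability (22) is then at most $1/4$.

Outside that event, such a run cannot reach accuracy $\delta$ without first raising the counter to $\tau$. We use whichever construction gives the larger cost, noting that $S(\delta)\ge S(2^{10}\delta)$ and $V(\delta)\ge V(2^{10}\delta)$. For an absolute constant $c_3>0$, every deterministic dynamics then succeeds within cost $c_3V(2^{10}\delta)$ with probability at most $1/4$ over the random objective. By averaging, every randomized dynamics has at most this success probability on some fixed objective in $\mathcal E(\kappa,n)$.

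Under (29), the extra term $\kappa\log(2/\delta)$ in Theorem 1 is $O(\sqrt\kappa\,S(\delta))$. This completes the proof of our main result.

**Theorem 2.** *Let $\kappa\ge2^{20}$ and $0<\delta\le1/16$, and let $n$ be any nonincreasing profile satisfying (29). Then, for absolute constants $c_3,c_4>0$,*

$$c_3\,V(2^{10}\delta)\ \le\ C^*(\delta)\ \le\ c_4\,V(\delta/16).$$

*The single dynamics of section 3.2 attains the upper bound for all such $n$ and $\delta$.*

For the following profiles, a constant factor in $\delta$ changes $V$ only by a constant factor, and the stated size conditions imply (29). Evaluating the sums (2) gives:

**Corollary.** *Let $\kappa\ge2^{20}$ and $0<\delta\le1/16$.*

*(a) Suppose the minimizer has at most $n$ nonzero components, where $n$ is at least a sufficiently large constant times $\kappa^{3/2}\log\kappa+\sqrt\kappa\log(1/\delta)$. Then*

$$C^*(\delta)=\Theta\big(n\kappa^{3/2}+n\sqrt\kappa\log(1/\delta)\big).$$

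*(b) Suppose $n(r)=A\max(1,r^{-\alpha})$ with $\alpha>0$, where $A$ is at least a sufficiently large constant times $\kappa^{3/2}\log(\kappa/\delta)$. Then, with all constants depending only on $\alpha$,*

$$C^*(\delta)=\Theta(A\delta^{-\alpha})\times\begin{cases}\kappa^{3/2},&\alpha<2,\\ \kappa^{3/2}\log^2\kappa,&\alpha=2,\\ \kappa^{(\alpha+1)/2},&\alpha>2.\end{cases}$$

### 4.4 Notes on the Solution

The lower bound grants a dynamics free memory and the whole gradient. The dynamics of section 3.2 needs neither. It stores $O(b)$ values and indices during a cycle, so Theorem 1 remains true if all of them are charged at every step. Among the latent neurons it needs only the $m$ with the largest *drive* $|(w_t)_i|/a_t$, which depends only on $\phi_i$ and $\partial f/\partial v_i$. This is the service provided by the priority queue of [MMb, section 4.1].

In a network of bounded degree, a neuron's drive equals its drive at $v=0$ unless the neuron is in or next to the focus. If the neurons are listed in order of that initial drive, a step needs only $O(b)$ partial derivatives. Theorem 1 then also bounds the number of these evaluations.

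Theorem 2 has several limitations. The hard objectives are general smooth convex functions. They are not of the polynomial form used in [MMa], and special connection patterns or direct access to the weights may allow a lower cost. Condition (29) excludes solutions that are small compared with $\kappa^{3/2}$, for which we have only the upper bound. Barrier potentials of unbounded curvature and multimodal objectives lie outside (4). Finally, we have not tried to make the constants small.

## 5 DISCUSSION AND CONCLUSIONS

For strongly convex objectives accessed through gradients, and under the size conditions of Theorem 2, we have solved the meta-optimization problem for space-time cost up to constant factors in cost and accuracy. The optimal design has the ingredients proposed in [MMb]: latent neurons, a competition for entry to the focus, and phases of expansion and contraction. To these it adds inertia within each phase, and a comparison between the phases that sets the size of the focus.

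The analysis also shows what attention costs. For a solution with $n$ nonzero neurons, the objective of section 4.2.1 forces about $\sqrt\kappa$ steps with a focus of about $n\kappa$ neurons. That expense does not recur as the accuracy is raised, since a focus that shrinks when it can obtains each further bit at an amortized cost of $O(n\sqrt\kappa)$. Whether explicit networks of bounded degree obey a smaller law, once all stored values are charged, is not settled here.
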